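# When Is a Selected Sample as Good as Random? A Kernel Characterization of Randomization Inference with Unknown Propensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** I characterize the models of treatment or sample selection under which observational data can be analyzed as if a known random design had generated them. The model may be any set of propensity scores with overlap; I do not assume convexity, smoothness, or a parametric form. A known design becomes accurate in total variation, after conditioning on a small amount of information, if and only if a small amount of information suffices to learn a kernel that has low effective dimension and approximates the log odds. The two directions match up to a constant in the error and one logarithm in the information. As one consequence, kernel ridge propensity scores support randomization inference under a source condition alone. As another, probit selection with $p$ covariates has an all-or-nothing threshold. Nearly all of the randomness in selection can be retained when $p\ll\sqrt n$, and in the worst case nearly none when $p\gg\sqrt n$. Logit selection tolerates $p\ll n/\log n$, but fails for $p\gg n$ even when only one coefficient is nonzero.

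**Keywords:** RKHS, missing-at-random, randomization inference, approximate sufficiency

## 1. Introduction

Under missingness-at-random, selection is often described as being as good as random given covariates. Yet a survey statistician knows the sampling probabilities, whereas an analyst of a selected sample must estimate them. The former may calibrate any statistic against the design. The latter typically justifies one statistic at a time, using assumptions about outcomes.

Singh (2021) gives such a justification for treatment effects under static and dynamic sample selection. For the treatment and selection propensities, it uses two assumptions from reproducing kernel Hilbert space (RKHS) theory: a kernel approximates the propensity well, and the kernel has low effective dimension. These look like conveniences of a particular estimator. I show that, once the kernel may be learned from data, assumptions of this form are necessary and sufficient for a much stronger conclusion: the selected sample is, conditionally, a sample from a known design.

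**Table 1.** Designs with vanishing error

| Propensity model | Nearly all randomness retained | Nearly none retained, in the worst case | Section |
|---|---|---|---|
| Bounded kernel | source exponent $c>1$ | | 5.1 |
| Probit, or another non-logit link | $p\ll\sqrt n$ | $p\gg\sqrt n$ | 5.2 |
| Logit, sparse or dense | $p\ll n/\log n$ | $p\gg n$ | 5.3 |

Each entry of Table 1 follows from one characterization, which covers every model.

### 1.1 Preview

Let $A\in\{0,1\}^n$ record which units are selected, and let $\beta\in\mathbb R^n$ collect their log odds. The analyst computes a report $W$, such as a matching or a fitted model, and announces that $A$ has distribution $Q_W$ given $W$. The report $W=A$ makes this announcement true but leaves no randomness for inference. The question is how little information an accurate announcement requires.

If $\beta$ lies in a known affine subspace, then the model is a logistic regression and one may condition on its sufficient statistic (Rosenbaum, 1984). My first contribution is a converse. From *any* design I construct an affine subspace. Its distance from $\beta$ is at most a constant times the error of the design, and its dimension is at most a constant times one plus the information revealed. Every accurate design has therefore selected a nearly correct logistic model, whether or not its author had one in mind.

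My second contribution reverses this construction. From any procedure that selects such a subspace, I build an accurate design. The procedure may use the same data in an arbitrary way, provided it reveals little information.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 states the characterization, Section 5 applies it, and Section 6 lists limitations. The appendices contain all proofs.

## 2. Related work

**Kernel methods for sample selection.** Singh (2021) combines kernel ridge regressions with the multiply robust moments of Bia, Huber, and Lafférs (2020). Those guarantees concern particular causal parameters and restrict the outcome regression. I study validity for all statistics at once, with unrestricted outcomes.

**Randomization inference with estimated propensities.** Berrett et al. (2020) bound the error from treating an estimated assignment distribution as true. The closest work is approximate co-sufficient sampling (Barber and Janson, 2022), which conditions on a perturbed likelihood estimator in a parametric model. Zhu and Barber (2023) extend it to regularized estimators. Thams et al. (2023) resample with estimated weights, and Heng, Shen, and Guo (2026) take unions of confidence sets over regenerated propensities. Guo and Rothenhäusler (2023) and Pimentel and Huang (2024) study how inexact matching distorts randomization tests. These papers analyze specific procedures. I am not aware of an earlier necessary and sufficient condition over all conditional procedures and all models.

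**Sufficiency.** The theorem of Darmois, Koopman, and Pitman says that, under regularity conditions, only exponential families have exactly sufficient statistics of fixed dimension. Le Cam (1960) develops asymptotic sufficiency, and Efron (1975) relates information loss to curvature. Theorem 4.2 is an approximate, finite sample theorem of the first type for binary data, with information in place of the dimension of the statistic.

**Techniques.** The necessity proof uses maximal volume selection and two tools familiar from random matrix theory: concentration of the distance to a subspace, and the negative second moment identity (Tao and Vu, 2010). The sufficiency proof decomposes a measure into concentrated pieces at a small cost in entropy. It is in the spirit of Eldan (2020) and the density-restoring partitions of Göös, Pitassi, and Watson (2017).

## 3. Designs and kernel conditions

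I condition on the covariates and potential outcomes of $n\ge2$ units. In the setting of Singh (2021), $A_i$ may be a binary treatment $D_i$ with covariates $X_i$, or the selection indicator $S_i$ with covariates $(D_i,X_i,M_i)$.

**Assumption 1** (Selection on observables, with overlap). The vector $A$ has distribution
$$P_\beta(a)=\prod_{i=1}^n\frac{e^{\beta_ia_i}}{1+e^{\beta_i}},\qquad \beta\in\mathcal B_n\subset[-L,L]^n,$$
where $L$ is fixed and the model $\mathcal B_n$ is an arbitrary set.

**Definition 3.1** (Report and design). A *report* $W$ is generated from $A$ by a known randomized rule with density $f(w|a)$, which may depend on the covariates. Thus $P_\beta(a|w)\propto f(w|a)P_\beta(a)$. A *design* is a report together with announced distributions $Q_w$ on $\{0,1\}^n$. Define
$$\operatorname{err}_\beta(w)=\mathrm{TV}\{P_\beta(\cdot|w),Q_w\},\qquad \operatorname{cost}_\beta(w)=\mathrm{KL}\{P_\beta(\cdot|w)\,\|\,P_\beta\},$$
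and let $\operatorname{ent}_\beta(w)$ be the entropy of $P_\beta(\cdot|w)$.

In a matched design, for example, $W$ lists the pairs and the values of $A_i$ for unmatched units, and $Q_W$ tosses a coin within each pair. Stratification, conditional permutation tests, and approximate co-sufficient sampling are also designs.

The error measures validity. For $\alpha\le1/2$, every test of level $\alpha$ under $Q_w$ has conditional size at most $\alpha+\operatorname{err}_\beta(w)$. Conversely, for a suitable event $E$, the randomized test $\alpha\{1+1_E-Q_w(E)\}$ has size $\alpha+\alpha\operatorname{err}_\beta(w)$.

The cost measures the randomness given up. Its expectation is the mutual information between $A$ and $W$. Expected cost and expected remaining entropy add up to the entropy of $P_\beta$, which has order $n$. Revealing a pilot sample of $m$ units costs $O(m)$.

I compare three conditions, indexed by sequences $(N_n,\delta_n)$. All stochastic orders are uniform over $\beta\in\mathcal B_n$. Norms and distances in $\mathbb R^n$ are Euclidean and are *not* divided by $\sqrt n$.

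**Randomization, $\mathrm R(N_n,\delta_n)$.** Some design has cost $O_p(N_n)$ and error $O_p(\delta_n)$.

**Logistic model selection, $\mathrm L(N_n,\delta_n)$.** Some report with cost $O_p(N_n)$ determines an affine subspace $F\subset\mathbb R^n$ with $\dim F=O_p(N_n)$ and $\operatorname{dist}(\beta,F)=O_p(\delta_n)$.

**Kernel learning, $\mathrm K(N_n,\delta_n)$.** Some report with cost $O_p(N_n)$ determines a vector $\hat\beta$ and a positive semidefinite matrix $\hat K$ with
$$\operatorname{tr}\{\hat K(\hat K+I)^{-1}\}=O_p(N_n),\qquad (\beta-\hat\beta)^\top(\hat K+I)^{-1}(\beta-\hat\beta)=O_p(\delta_n^2).$$

The first quantity is the effective dimension of the kernel. The second equals $\min_g\{\|\beta-\hat\beta-g\|^2+\|g\|_{\hat K}^2\}$, the approximation error of kernel ridge regression. I absorb the ridge penalty into $\hat K$.

## 4. General selection mechanisms

### 4.1 Characterization

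**Theorem 4.1** (Characterization of randomization inference). Suppose Assumption 1 holds, $N_n\ge1$, and $1/n\le\delta_n\to0$. Then
$$\mathrm R(N_n,\delta_n)\ \Longrightarrow\ \mathrm L(N_n,\delta_n)\ \Longleftrightarrow\ \mathrm K(N_n,\delta_n)\ \Longrightarrow\ \mathrm R(N_n\log n,\delta_n).$$

The theorem reduces a question about conditional distributions on $2^n$ points to a question about linear approximation of $n$ numbers. Appendix B derives it from the two finite sample results below.

### 4.2 Guarantees: Necessity

**Theorem 4.2** (Every design selects a logistic model). For each $L,\eta>0$ there are constants $c_0,C>0$ with the following property. Given any design, there are affine subspaces $F_w$, determined by the design and $(L,\eta)$, such that for every $w$ and $\beta\in[-L,L]^n$ with $\operatorname{err}_\beta(w)\le c_0$:

1. $\operatorname{dist}(\beta,F_w)\le C\operatorname{err}_\beta(w)$;
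2. $\dim F_w\le C\{1+\operatorname{cost}_\beta(w)\}$;
3. if $\operatorname{ent}_\beta(w)\ge\eta n$, then $\dim F_w\le(1-c_0)n$.

The proof is in Appendix A. Part 3 reaches designs, such as pair matching, that retain only a fixed fraction of the randomness.

### 4.3 Algorithm

Write $\pi_b=\mathbb E_bA$, and let $\Pi_V$ be the orthogonal projection onto $V$.

**Algorithm 4.3** (Design from a selected model). The inputs are a report $W_0=w_0$ and an affine subspace $F=F_{w_0}$ with direction space $V$. Write $f(a)=f(w_0|a)$ and $F^+=F\cap[-L-1,L+1]^n$. If $F^+$ is empty, announce any distribution. Otherwise:

1. Draw $U$ uniformly from $[0,f(A)]$.
2. Partition $V$ into cubes of diameter $n^{-5/2}/(2L+2)$. Let $z$ be the center of the cube containing $\Pi_VA$. Let $\mathcal C$ be the set of $a$ such that $f(a)\ge U$ and $\Pi_Va$ lies in this cube.
3. Let $\hat\beta$ minimize $\|\Pi_V\pi_b-z\|$ over $b\in F^+$.
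4. Start from $g_1=1_{\mathcal C}$. While $g_s\ne0$, let $h_s$ maximize
$$\Lambda_s(h)=\log\mathbb E_{\hat\beta}\big\{g_s(A)e^{\langle h,A-\pi_{\hat\beta}\rangle}\big\}-\|h\|^2/4,$$
and set
$$\chi_s(a)=g_s(a)\exp\Big\{\langle h_s,a\rangle-\max_{a':\,g_s(a')>0}\langle h_s,a'\rangle\Big\},\qquad g_{s+1}=g_s-\chi_s.$$
5. Draw the index $s$ with probability $\chi_s(A)$. Report $W=(W_0,U,z,s)$ and announce $Q_W\propto\chi_sP_{\hat\beta}$.

The support of $g_s$ shrinks at each iteration, so step 4 terminates with $\sum_s\chi_s=1_{\mathcal C}$.

Step 2 removes the dependence on $\beta$ along $V$. A difficulty remains: conditioning on a selected model can inflate the variance of $A$ in other directions and thereby magnify a small misspecification. Step 4 repairs this in all directions at once.

### 4.4 Guarantees: Sufficiency

**Theorem 4.4** (Every selected logistic model yields a design). Suppose $\beta\in[-L,L]^n$ and $\operatorname{dist}(\beta,F_{w_0})\le1$. Given $W_0=w_0$, Algorithm 4.3 satisfies:

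1. $\operatorname{err}_\beta(W)\le\operatorname{dist}(\beta,F_{w_0})+1/n$;
2. $\mathbb E_\beta\{\operatorname{cost}_\beta(W)\mid w_0\}\le C\{1+\operatorname{cost}_\beta(w_0)+\dim F_{w_0}\log n\}$, where $C$ depends only on $L$;
3. $\log\mathbb E_{Q_W}e^{\langle u,A-\mathbb E_{Q_W}A\rangle}\le\|u\|^2/4$ for all $u\in\mathbb R^n$.

The proof is in Appendix B. Part 3 says that linear statistics obey a Hoeffding inequality under the announced design, as they would under independent sampling.

## 5. Specific selection mechanisms

In this section covariates are i.i.d., and probabilities also average over them. A sequence of designs is *valid* if its expected error tends to zero uniformly over the model.

### 5.1 RKHS propensities

Let $\mathcal H$ be the RKHS of a continuous kernel on a Polish covariate space, with feature map bounded by $\kappa$. Let $\mathcal H^c$ be its source space: the functions $\sum_ja_j\varphi_j$ with $\sum_ja_j^2/\lambda_j^c<\infty$, where $(\lambda_j,\varphi_j)$ is the eigensystem of the kernel under the covariate distribution.

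**Theorem 5.1** (Randomization inference from kernel ridge regression). Suppose the propensity satisfies $\pi_0\in\mathcal H^c$ with $c\in(1,2]$, and $\epsilon\le\pi_0\le1-\epsilon$ for some $\epsilon>0$. For any $n^{(c+1)/(2c)}\ll m\le n$, there is a design with
$$\operatorname{err}=O_p\big(\sqrt n\,m^{-c/(c+1)}\big)=o_p(1),\qquad \operatorname{cost}=O_p(m\log n).$$

The theorem applies separately to the treatment and selection mechanisms of Singh (2021). It needs neither the spectral decay assumptions nor the outcome assumptions made there. Appendix C proves this result and the next two.

### 5.2 Probit and other index models

Let $x_i\in\{-1,1\}^p$ have independent uniform entries. Consider the model
$$\beta_i=\psi(\theta_0+x_i^\top\theta),\qquad|\theta_0|+\|\theta\|_1\le1,\tag{5.1}$$
where $\psi\in C^3[-1,1]$ is known and $\psi'>0$. Logit selection has $\psi(t)=t$. The probit selection equation of Heckman (1979) has $\psi(t)=\log\{\Phi(t)/\Phi(-t)\}$, which is not affine.

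**Theorem 5.2** (All-or-nothing threshold). Suppose $\psi$ is not affine.

1. If $p/\sqrt n\to0$, some valid sequence of designs has cost $o_p(n)$, uniformly over the model.
2. If $p/\sqrt n\to\infty$, every valid sequence of designs has $\inf_{(\theta_0,\theta)}\mathbb E\operatorname{ent}_\beta(W)=o(n)$.

Part 2 holds even when $p=o(n)$, so that the number of parameters is negligible relative to the sample size. In particular, no valid matched design can randomize within a positive fraction of pairs throughout the model.

### 5.3 Sparse logit models

**Theorem 5.3** (Sparsity does not remove the dimension barrier). Let $\psi(t)=t$ in (5.1).

1. If $p=o(n/\log n)$, some valid sequence of designs has cost $o_p(n)$, uniformly over the model.
2. If $p/n\to\infty$, every sequence of designs that is valid over parameters with at most one nonzero coefficient has $\operatorname{ent}_0(W)=o_p(n)$ under $\beta=0$.

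In part 2, selection is in fact a sequence of fair coin tosses. The possibility of one weak, unidentified confounder is enough to use up their randomness.

## 6. Conclusion

A selected sample can be treated as a draw from a known design precisely when, up to one logarithm, a kernel with low effective dimension and small approximation error can be learned at low cost. The kernel need not be the one with which the analyst began.

The result has limits. The lower bounds concern the conditional distribution of the whole vector $A$. They do not restrict inference on one functional, as in debiased machine learning, or procedures that discard units without conditioning on their assignments. Algorithm 4.3 proves existence and may take exponential time. I leave open whether it has an efficient counterpart, and whether the characterization extends to continuous treatments.

## Appendix A. Necessity proof

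Let $\mathsf h$ denote binary entropy. I use the bound $\sum_{j\le\epsilon d}\binom dj\le e^{\mathsf h(\epsilon)d}$ for $\epsilon\le1/2$. The minimizers and subspaces chosen below solve compact or semialgebraic problems in finite dimensions, so they can be chosen measurably.

### A.1 Lemmas

**Lemma A.1** (Small cylinders). Let $v=e^L/(1+e^L)^2$. For $\beta\in[-L,L]^n$, any $z\in\mathbb R^n$, and any subspace $E$ of dimension $r$,
$$P_\beta\{\|\Pi_E(A-z)\|^2\le vr/4\}\le e^{4-vr/64}.$$

*Proof.* By Talagrand (1995), a convex 1-Lipschitz function $\varphi$ of independent $[0,1]$-valued variables, with median $\mu$, satisfies $P(|\varphi-\mu|\ge t)\le4e^{-t^2/4}$. Hence $\mathbb E(\varphi-\mu)^2\le16$.

Take $\varphi=\|\Pi_E(A-z)\|$. Then $\mathbb E\varphi^2\ge\operatorname{tr}\{\Pi_E\operatorname{Cov}(A)\}\ge vr$, so $\mu\ge\sqrt{vr}-4$. If $vr\ge256$, apply the tail bound with $t=\sqrt{vr}/4$. Otherwise the claim is trivial. ∎

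For a distribution $Q$ on $\{0,1\}^n$ and $\epsilon\in(0,1/16]$, define its *concentrated directions*
$$\mathcal S=\big\{u\in\mathbb R^n:\ Q(|\langle u,A\rangle-t|\le\epsilon)\ge1-\epsilon^2\text{ for some }t\big\}.$$
Let $V(Q)$ be a subspace of least dimension that is within distance one of every point of $\mathcal S$.

**Lemma A.2** (Concentrated directions confine the distribution). Suppose $d=\dim V(Q)\ge1$. Then some set $T\subset\{0,1\}^n$ with $Q(T)\ge1-\epsilon$ is covered by at most $e^{\mathsf h(\epsilon)d}$ cylinders of the form
$$\{a:\|\Pi_E(a-z)\|^2\le\epsilon d\},\qquad\dim E\ge(1-2\epsilon)d.$$

*Proof.* Every subspace of dimension $d-1$ is at distance greater than one from some point of $\mathcal S$. The Grassmannian is compact, so a finite subset $\mathcal S_0\subset\mathcal S$ has the same property. Choose $u_1,\dots,u_d\in\mathcal S_0$ spanning a parallelepiped of maximal volume. This volume is positive. Each $u_j$ is at distance greater than one from the span of the others, since otherwise replacing it would increase the volume.

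Let $t_j$ be a center for $u_j$, as in the definition of $\mathcal S$. Let $T$ be the set of $a$ that violate at most $\epsilon d$ of the constraints $|\langle u_j,a\rangle-t_j|\le\epsilon$. The expected number of violations is at most $\epsilon^2d$, so $Q(T)\ge1-\epsilon$. On $T$, there are at most $e^{\mathsf h(\epsilon)d}$ possibilities for the set $J$ of satisfied constraints.

Fix $J$, and let $B$ have rows $(u_j)_{j\in J}$. The $j$th diagonal entry of $(BB^\top)^{-1}$ is the inverse squared distance of $u_j$ from the span of the other rows. Therefore $\operatorname{tr}(BB^\top)^{-1}\le d$, and at most $\epsilon d$ squared singular values of $B$ are below $\epsilon$.

Let $E$ be the span of the right singular vectors for the remaining singular values, so $\dim E\ge|J|-\epsilon d\ge(1-2\epsilon)d$. Since $B$ has full row rank, some $z$ solves $Bz=(t_j)_{j\in J}$. If $a$ satisfies the constraints in $J$, then
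$$\epsilon\|\Pi_E(a-z)\|^2\le\|B(a-z)\|^2\le\epsilon^2d.\qquad∎$$

### A.2 Main result

*Proof of Theorem 4.2.* Choose $\epsilon\le\min(1/16,v/8)$ so small that $\mathsf h(\epsilon)\le v/256$ and
$$\mathsf h(\epsilon)+\mathsf h(2\epsilon)+\mathsf h(8\epsilon)+3\epsilon\log(3/\sqrt\epsilon)+2\epsilon<\eta.\tag{A.1}$$
Set $c_0=\epsilon^2/10$. Given $w$, let $\hat\beta$ minimize $\operatorname{err}_b(w)$ over $b\in[-L,L]^n$, and define $F_w=\hat\beta+V(Q_w)$.

Fix $\beta$ with $\delta:=\operatorname{err}_\beta(w)\le c_0$. Write $\nu=P_\beta(\cdot|w)$ and $\hat\nu=P_{\hat\beta}(\cdot|w)$.

*Part 1.* The factor $f(w|a)$ cancels from the likelihood ratio, so $\nu=e^Z\hat\nu$ with $Z(a)=\langle\beta-\hat\beta,a\rangle-t$ for a constant $t$. Both $\nu$ and $\hat\nu$ are within $\delta$ of $Q_w$, so $\mathbb E_{\hat\nu}|e^Z-1|\le4\delta$. For $s\in(0,1]$, the inequality $|Z|>s$ implies $|e^Z-1|>s/2$. Hence
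$$Q_w(|Z|>s)\le8\delta/s+\delta\le9\delta/s.$$
For every $s\in(9\delta/\epsilon^2,1]$, it follows that $\epsilon(\beta-\hat\beta)/s\in\mathcal S$, so $\operatorname{dist}(\beta,F_w)\le s/\epsilon$. Thus $\operatorname{dist}(\beta,F_w)\le9\delta/\epsilon^3$.

*Part 2.* Let $d=\dim F_w$, and assume $d\ge1$. The set $T$ of Lemma A.2 has $\nu(T)\ge1-2\epsilon\ge1/2$. Each cylinder has $\dim E\ge d/2$ and $\epsilon d\le v\dim E/4$. Lemma A.1 and a union bound give
$$P_\beta(T)\le e^{\mathsf h(\epsilon)d+4-vd/128}\le e^{4-vd/256}.$$
By data processing,
$$\operatorname{cost}_\beta(w)\ge\nu(T)\log\frac1{P_\beta(T)}-\log2\ge\frac{vd}{512}-3.$$

*Part 3.* Suppose $d>(1-\epsilon)n$. Then each cylinder has $\dim E^\perp\le3\epsilon n$. The projection of $\{0,1\}^n$ onto $E^\perp$ lies in a ball of radius $\sqrt n$, which is covered by at most $(3/\sqrt\epsilon)^{3\epsilon n}$ balls of radius $\sqrt{\epsilon n}$.

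Two binary vectors in the same cylinder, with projections in the same small ball, have squared distance at most $8\epsilon n$. Squared distance equals Hamming distance, so
$$\log|T|\le n\{\mathsf h(\epsilon)+3\epsilon\log(3/\sqrt\epsilon)+\mathsf h(8\epsilon)\}.$$
Since $\nu(T^c)\le2\epsilon$, the entropy of $\nu$ is at most $\mathsf h(2\epsilon)+\log|T|+2\epsilon n$. This is less than $\eta n$ by (A.1). ∎

## Appendix B. Sufficiency proof

### B.1 Lemmas

**Lemma B.1** (Standard inequalities). For all $\beta,b,h\in\mathbb R^n$, distributions $\nu$ on $\{0,1\}^n$, subspaces $V$, and functions $0\le g\le1$:

1. $\log\mathbb E_\beta e^{\langle h,A-\pi_\beta\rangle}\le\|h\|^2/8$;
2. $\|\mathbb E_\nu A-\pi_\beta\|^2\le\mathrm{KL}(\nu\|P_\beta)/2$;
3. $\mathbb E_\nu\|\Pi_V(A-\pi_\beta)\|^2\le\mathrm{KL}(\nu\|P_\beta)+\dim V$;
4. $(\mathbb E_\beta g)^2\le e^{\|\beta-b\|^2/4}\,\mathbb E_bg$.

*Proof.* Part 1 is Hoeffding's lemma. Parts 2 and 3 use the variational inequality $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|P_\beta)+\log\mathbb E_\beta e^\varphi$.

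For part 2, take $\varphi=\langle h,A-\pi_\beta\rangle$ with $h=4(\mathbb E_\nu A-\pi_\beta)$. For part 3, let $\xi$ be standard Gaussian on $V$. By part 1,
$$\mathbb E_\beta e^{\|\Pi_V(A-\pi_\beta)\|^2}=\mathbb E_\xi\mathbb E_\beta e^{\sqrt2\langle\xi,A-\pi_\beta\rangle}\le\mathbb E_\xi e^{\|\xi\|^2/4}=2^{\dim V/2}.$$

For part 4, the quantity $\log\mathbb E_b(P_\beta/P_b)^2$ is a second difference of the log partition function, whose Hessian is at most $I/4$. It is therefore at most $\|\beta-b\|^2/4$. Apply Cauchy–Schwarz. ∎

### B.2 Main results

*Proof of Theorem 4.4.* The joint density of $(W_0,U)$ given $a$ is $1\{0\le u\le f(a)\}$. Hence under any $b$, the distribution of $A$ is $P_b(\cdot|\mathcal C)$ after step 2, and is proportional to $\chi_sP_b$ after step 5. Let $\beta^*$ be the projection of $\beta$ onto $F$, which belongs to $F^+$. Write $Q=Q_W$.

*Part 3.* The first order condition for $h_s$ is $\mathbb E_QA-\pi_{\hat\beta}=h_s/2$. Since $h_s$ is a global maximizer,
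$$0\ge\Lambda_s(h_s+u)-\Lambda_s(h_s)=\log\mathbb E_Qe^{\langle u,A-\mathbb E_QA\rangle}-\|u\|^2/4.$$

*Part 1.* The vector $\beta^*-\hat\beta$ lies in $V$ and has norm at most $(2L+2)\sqrt n$. So $\langle\beta^*-\hat\beta,a\rangle$ varies by at most $n^{-2}$ on $\mathcal C$. By part 3,
$$\mathrm{KL}\{Q\,\|\,P_\beta(\cdot|W)\}=\log\mathbb E_Qe^{\langle\beta-\hat\beta,A-\mathbb E_QA\rangle}\le n^{-2}+\|\beta-\beta^*\|^2/4.$$
Apply Pinsker's inequality.

*Part 2.* Write $\iota_0=\operatorname{cost}_\beta(w_0)$, $\iota=\operatorname{cost}_\beta(W)$, $d=\dim F$, and $\ell=-\log\mathbb E_\beta g_s$. Unsubscripted expectations are under $\beta$, conditional on $w_0$. I first bound $\iota$ by two terms, then bound the mean of each.

(a) *Pointwise bound.* Let $\nu=P_\beta(\cdot|W)$ and $\nu_g\propto g_sP_\beta$. Since $g_s\le1$, we have $\mathrm{KL}(\nu_g\|P_\beta)\le\ell$ and
$$\iota\le\langle h_s,\mathbb E_\nu A-\pi_\beta\rangle+\ell-\log\mathbb E_{\nu_g}e^{\langle h_s,A-\pi_\beta\rangle}.$$
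Jensen's inequality and Lemma B.1(2) give $\iota\le\|h_s\|\sqrt{\iota/2}+\ell+\|h_s\|\sqrt{\ell/2}$. Hence $\iota\le3\ell+\|h_s\|^2$.

By Lemma B.1(1),
$$\log\mathbb E_{\hat\beta}g_s=\Lambda_s(0)\le\Lambda_s(h_s)\le-\|h_s\|^2/8.$$
Lemma B.1(4) then gives $\|h_s\|^2\le16\ell+2\|\beta-\hat\beta\|^2$. Altogether,
$$\iota\le19\ell+2\|\beta-\hat\beta\|^2.\tag{B.1}$$

(b) *The mean of $\ell$.* Rescale $f$ so that $\mathbb E_\beta f=1$. Given $w_0$, the variable $U$ has density $\rho(u)=P_\beta(f\ge u)$. Comparing it with the density $(1+u)^{-2}$ by Gibbs' inequality,
$$\mathbb E\log\frac1{\rho(U)}\le2\,\mathbb E\log(1+U)\le2\,\mathbb E\Big\{\log f(A)+\frac1{f(A)}\Big\}\le2\iota_0+2.$$
At most $e^{Cd\log n}$ cubes meet the ball of radius $\sqrt n$ in $V$, which bounds the conditional entropy of $z$. Thus
$$\mathbb E\log\{1/P_\beta(\mathcal C)\}\le2\iota_0+2+Cd\log n.$$

Given $(w_0,U,z)$, the index $s$ has probabilities $p_s=\mathbb E_\beta\chi_s/P_\beta(\mathcal C)$, and $\mathbb E_\beta g_s=P_\beta(\mathcal C)\sum_{t\ge s}p_t$. Moreover,
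$$\sum_sp_s\log\frac1{\sum_{t\ge s}p_t}\le\int_0^1\log\frac1x\,dx=1.$$
Therefore $\mathbb E\ell\le2\iota_0+3+Cd\log n$.

(c) *The mean of $\|\beta-\hat\beta\|^2$.* On $[-L-1,L+1]$ the logistic function has derivative at least some $v'>0$. Since $\hat\beta-\beta^*\in V$,
$$v'\|\hat\beta-\beta^*\|^2\le\langle\hat\beta-\beta^*,\Pi_V(\pi_{\hat\beta}-\pi_{\beta^*})\rangle\le2\|\hat\beta-\beta^*\|\,\|\Pi_V\pi_{\beta^*}-z\|,$$
where the last step uses the definition of $\hat\beta$. Hence $\|\hat\beta-\beta\|\le C\{1+\|\Pi_V(A-\pi_\beta)\|\}$. Lemma B.1(3) gives $\mathbb E\|\hat\beta-\beta\|^2\le C(1+\iota_0+d)$.

Substituting (b) and (c) into (B.1) completes the proof. ∎

*Proof of Theorem 4.1.* Theorem 4.2 gives the first implication. Theorem 4.4 and the conditional Markov inequality give $\mathrm L(N_n,\delta_n)\Rightarrow\mathrm R(N_n\log n,\delta_n)$.

Given $\mathrm L$, let $\hat\beta$ be the point of $F$ nearest the origin, and let $\hat K=n^3\Pi_V$. The effective dimension is at most $\dim F$. The approximation error is at most $\operatorname{dist}(\beta,F)^2+L^2/n^2$. This proves $\mathrm K$.

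Given $\mathrm K$, let $F=\hat\beta+V$, where $V$ is spanned by the eigenvectors of $\hat K$ with eigenvalue at least one. Then $\dim F$ is at most twice the effective dimension, and $\operatorname{dist}(\beta,F)^2$ is at most twice the approximation error. This proves $\mathrm L$. ∎

## Appendix C. Proofs for specific mechanisms

### C.1 Lemmas

I quote two published results.

**Lemma C.1** (Kernel ridge rate; Smale and Zhou, 2007). Under the conditions of Theorem 5.1, kernel ridge regression with $m$ observations and penalty $m^{-1/(c+1)}$ satisfies $\|\hat\pi-\pi_0\|_{\mathcal H}=O_p(m^{-\frac12\frac{c-1}{c+1}})$.

**Lemma C.2** (Chevet's inequality; Vershynin, 2018, Theorem 8.7.1). An $n\times p$ matrix $X$ of independent uniform signs satisfies $\mathbb E\|X\|_{2\to2}\le C(\sqrt n+\sqrt p)$ and $\mathbb E\|X\|_{2\to4}\le C(n^{1/4}+\sqrt p)$.

The next lemma is a Cramér–Rao bound for quadratic forms.

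**Lemma C.3** (Variance of quadratic forms). Let $\theta$ have density $e^{-U}$ on $\mathbb R^q$. Suppose $U$ is a positive definite quadratic plus a $C^2$ function with bounded first and second derivatives, and $\nabla^2U\preceq\Lambda I$. Then every symmetric matrix $B$ satisfies
$$\operatorname{Var}(\theta^\top B\theta)\ge2\|B\|_F^2/\Lambda^2.$$

*Proof.* Assume $B\ne0$, and let $s=\mathbb E\|B\theta\|^2$. Integration by parts gives $\mathbb E(\nabla U\,\theta^\top)=I$ and $\mathbb E(\nabla U\nabla U^\top)=\mathbb E\nabla^2U\preceq\Lambda I$. Therefore
$$\|B\|_F^2=\mathbb E\langle B\nabla U,B\theta\rangle\le\|B\|_F\sqrt{\Lambda s},$$
so $\|B\|_F^2\le\Lambda s$.

Let $\xi=\langle\nabla U,B\theta\rangle-\operatorname{tr}B$. Integration by parts also gives $\mathbb E(\xi\varphi)=\mathbb E\langle B\theta,\nabla\varphi\rangle$. Taking $\varphi=1$, $\varphi=\theta^\top B\theta$, and $\varphi=\xi$ in turn yields
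$$\mathbb E\xi=0,\qquad\mathbb E(\xi\,\theta^\top B\theta)=2s,\qquad\mathbb E\xi^2\le\Lambda s+\|B\|_F^2\le2\Lambda s.$$
By Cauchy–Schwarz, the variance is at least $2s/\Lambda\ge2\|B\|_F^2/\Lambda^2$. ∎

### C.2 Main results

*Proof of Theorem 5.1.* Report $(A_1,\dots,A_m)$, at cost $O(m)$, and fit $\hat\pi$ on these units. Write $\Delta=\pi_0-\hat\pi$, and let $\phi_i$ be the feature vector of unit $i$. By Lemma C.1, $\kappa\|\Delta\|_{\mathcal H}\le\epsilon/8$ with probability approaching one. On this event, let $\hat\beta_i$ be the fitted log odds. The series for the logarithm gives
$$\beta_i-\hat\beta_i=\sum_{j\ge1}b_{ij}\langle\Delta,\phi_i\rangle^j,\qquad|b_{ij}|\le2(2/\epsilon)^j,$$
where the coefficients $b_{ij}$ are known from $\hat\pi$.

In $\bigoplus_{j\ge1}\mathcal H^{\otimes j}$, this series equals $\langle\Psi_i,u\rangle$ with
$$\Psi_i=\big(b_{ij}\{\epsilon\phi_i/(4\kappa)\}^{\otimes j}\big)_j,\qquad u=\big((4\kappa\Delta/\epsilon)^{\otimes j}\big)_j.$$
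Here $\|\Psi_i\|^2\le2$ and $\|u\|\le8\kappa\|\Delta\|_{\mathcal H}/\epsilon$. The Gram matrix of $(\Psi_i)$ is known and has trace at most $2n$, so its $(m+1)$th eigenvalue is at most $2n/m$.

Let $V$ be the span of its first $m$ eigenvectors. Then
$$\operatorname{dist}(\beta,\hat\beta+V)\le\sqrt{2n/m}\,\|u\|=O_p(\sqrt n\,m^{-c/(c+1)}).$$
Apply Theorem 4.4. ∎

*Proof of Theorem 5.2, part 1.* Write $\vartheta=(\theta_0,\theta)$ and $\bar x_i=(1,x_i)$. Report the first $m=\lceil p^{1/2}n^{3/4}\rceil$ assignments. The quantities $m/n$, $p^2/m$, and $\sqrt n\,p/m$ all tend to zero.

Let $\Gamma$ be an antiderivative of $e^\psi/(1+e^\psi)$. Let $\hat\vartheta$ minimize $\sum_{i\le m}\{\Gamma(\bar x_i^\top\vartheta)-A_i\bar x_i^\top\vartheta\}$ over the unit $\ell_1$ ball. The matrix $m^{-1}\sum_{i\le m}\bar x_i\bar x_i^\top-I$ has expected squared Frobenius norm at most $(p+1)^2/m\to0$. So with probability approaching one, the objective is strongly convex with modulus of order $m$. Its gradient at the truth has squared norm $O_p(mp)$. Hence $\|\hat\vartheta-\vartheta\|^2=O_p(p/m)$.

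Let $F$ be the affine tangent space to the model at $\hat\vartheta$, of dimension at most $p+1$. Taylor's theorem and Lemma C.2 give
$$\operatorname{dist}(\beta,F)\le C\Big[\sum_{i\le n}\{\bar x_i^\top(\hat\vartheta-\vartheta)\}^4\Big]^{1/2}=O_p(\sqrt n\,p/m)=o_p(1).$$
Theorem 4.4 yields a valid design with cost $O_p(m+p\log n)=o_p(n)$. ∎

*Proof of Theorem 5.2, part 2.* Fix $\eta\in(0,1)$, and take $c_0$ and $F_W$ from Theorem 4.2. Choose $|t_0|<1$ with $\psi''(t_0)\ne0$. Extend $\psi$ to a bounded function on $\mathbb R$ with three bounded derivatives.

*Prior.* Let $q=\lceil K\sqrt n\rceil$, with a constant $K\ge1$ chosen below. Eventually $q\le p$. Set $\theta_0=t_0$ and all but the first $q$ slopes to zero. Draw the remaining slopes as $\theta\sim N(0,\sigma^2I_q)$, independently of the covariates, with $\sigma=(1-|t_0|)/(2q)$. This parameter belongs to model (5.1) with probability approaching one. Validity and Theorem 4.2(1) imply
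$$\operatorname{dist}\{\beta(\theta),F_W\}=o_p(1).\tag{C.1}$$

From here on, $x_i$ and $X$ contain only the first $q$ covariates. Define $T_i(\theta)=\psi''(t_0)(x_i^\top\theta)^2/2$. Since $x_i^\top\theta$ is Gaussian with variance at most $1/q$,
$$\beta(\theta)=\psi(t_0)\mathbf 1+\psi'(t_0)X\theta+T(\theta)+\zeta,\qquad\mathbb E\|\zeta\|^2\le Cn/q^3\to0,\qquad\mathbb E\|T\|^4\le C.\tag{C.2}$$

*Upper bound on the posterior spread.* Let $\mathcal D$ consist of all covariates, $A$, and $W$. Let $\theta'$ be an independent draw from the posterior given $\mathcal D$, so $(\theta',\mathcal D)$ has the same distribution as $(\theta,\mathcal D)$. Let $\Pi$ project onto the vectors orthogonal to both the direction space of $F_W$ and the columns of $X$. Set
$$Z=\|\Pi\{T(\theta)-T(\theta')\}\|^2.$$
By (C.1) and (C.2), $Z=o_p(1)$ and $\mathbb EZ^2\le C$. Hence $\mathbb EZ\to0$.

*Lower bound on the posterior spread.* The report adds no information about $\theta$ beyond $A$ and the covariates. The Hessian of the negative log posterior is thus at most $(\sigma^{-2}+C\|X\|_{2\to2}^2)I$. By Lemma C.2, outside an event of probability $\eta$ this is at most $C_\eta q^2I$.

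For $u\in\mathbb R^n$, the function $\langle u,T(\theta)\rangle$ is a quadratic form with matrix $\tfrac12\psi''(t_0)\sum_iu_ix_ix_i^\top$. Its squared Frobenius norm is $\tfrac14\psi''(t_0)^2u^\top Gu$, where $G_{ij}=\langle x_i,x_j\rangle^2$. Summing Lemma C.3 over an orthonormal basis of the range of $\Pi$ gives, for a constant $c_1>0$,
$$\mathbb E(Z|\mathcal D)\ge c_1q^{-4}\operatorname{tr}(\Pi G).$$

Write $G=(q^2-q)I+q\mathbf 1\mathbf 1^\top+R$. The matrix $R$ has zero diagonal, and its other entries have mean zero and variance at most $2q^2$. Outside another event of probability $\eta$, we have $\|R\|_F\le nq\sqrt{2/\eta}$.

If $\dim F_W\le(1-c_0)n$, then $\Pi$ has rank at least $c_0n/2$ for large $n$. In that case
$$\operatorname{tr}(\Pi G)\ge\frac{c_0nq^2}4-\sqrt n\,\|R\|_F\ge nq^2\Big(\frac{c_0}4-\frac{\sqrt{2/\eta}}K\Big).$$
Choose $K$ so that the last factor is positive. Since $n/q^2\to K^{-2}$, the conditional mean $\mathbb E(Z|\mathcal D)$ is then bounded below by a positive constant.

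*Conclusion.* Because $\mathbb EZ\to0$, it follows that $\limsup P\{\dim F_W\le(1-c_0)n\}\le2\eta$. By Theorem 4.2(3), $\limsup P\{\operatorname{ent}_\beta(W)\ge\eta n\}\le2\eta$. Entropy is at most $n$, and the prior mass of the model tends to one. Therefore
$$\limsup_n\ \inf_{(\theta_0,\theta)}\mathbb E\operatorname{ent}_\beta(W)/n\le3\eta.$$
Since $\eta$ was arbitrary, the claim follows. ∎

*Proof of Theorem 5.3.* For part 1, apply Theorem 4.4 with a constant report and with $F$ spanned by the intercept and covariates.

For part 2, let $X$ be the full covariate matrix, and let $\beta^{(j)}$ be its $j$th column divided by $\sqrt n$. This unit vector corresponds to a parameter with one nonzero coefficient. Fix $\eta>0$, and take $F_W$ from Theorem 4.2.

Validity implies $\operatorname{dist}(\beta^{(j)},F_W)=o_p(1)$ under $\beta^{(j)}$, uniformly in $j$. By Lemma B.1(4), the same holds under $\beta=0$. Validity also implies $\operatorname{dist}(0,F_W)=o_p(1)$ under $\beta=0$. Let $\Pi$ project onto the orthogonal complement of the direction space of $F_W$. Since $\|\Pi\beta^{(j)}\|\le1$, the left side of
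$$\frac1p\sum_j\|\Pi\beta^{(j)}\|^2=\frac{\operatorname{tr}(\Pi XX^\top)}{np}\ge\frac{\operatorname{rank}\Pi}n-\frac{\|XX^\top-pI\|_F}{\sqrt n\,p}$$
has expectation tending to zero under $\beta=0$. The last term has expectation at most $\sqrt{n/p}\to0$. Hence $\dim F_W=n-o_p(n)$, and Theorem 4.2(3) gives $P_0\{\operatorname{ent}_0(W)\ge\eta n\}\to0$. ∎

## References

- Barber, R. F., and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*.
- Berrett, T. B., Wang, Y., Barber, R. F., and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B*.
- Bia, M., Huber, M., and Lafférs, L. (2020). Double machine learning for sample selection models. arXiv preprint.
- Efron, B. (1975). Defining the curvature of a statistical problem. *Annals of Statistics*.
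- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*.
- Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.
- Guo, K., and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*.
- Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica*.
- Heng, S., Shen, Y., and Guo, Z. (2026). Propensity score propagation: A general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.
- Le Cam, L. (1960). Locally asymptotically normal families of distributions. *University of California Publications in Statistics*.
- Pimentel, S. D., and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *JRSS B*.
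- Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *JASA*.
- Singh, R. (2021). Generalized kernel ridge regression for causal inference with missing-at-random sample selection. arXiv:2111.05277.
- Smale, S., and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*.
- Tao, T., and Vu, V. (2010). Random matrices: Universality of ESDs and the circular law. *Annals of Probability*.
- Thams, N., Saengkyongam, S., Pfister, N., and Peters, J. (2023). Statistical testing under distributional shifts. *JRSS B*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhu, W., and Barber, R. F. (2023). Approximate co-sufficient sampling with regularization. arXiv preprint.
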